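\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[square,sort,comma,numbers]{natbib}
\DeclarePairedDelimiter\iprod{\langle}{\rangle}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pfend}{\hfill$\square$\par}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Finite Adaptability without Convexity: Sharp Rates for\\ Rank-One Uncertainty via Point--Hyperplane Incidences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the value of $K$ prepared decisions approaches the fully adjustable optimum when the decision set is arbitrary, for instance discrete. With $n$ uncertain parameters and $\alpha$-H\"older data, the known rate is $O(K^{-\alpha/n})$. We determine the exact worst-case exponent for \emph{rank-one} problems, in which the cost and constraints of each decision depend on the uncertainty through one linear form that may vary with the decision. For every fixed $n\ge2$, the rate is $K^{-2\alpha/(n+1)+o(1)}$. The upper bound holds for all risk measures, with any hard constraints in the benchmark tightened by a margin of the same order. The lower bound holds already for robust optimization over a box. Both rest on a sharp incidence theorem: the longest sequence of incident point--hyperplane pairs in $[0,1]^n$ whose points are $\epsilon$-far from all earlier hyperplanes has length $\epsilon^{-(n+1)/2+o(1)}$. For problems with an affine objective and one affine constraint, without the rank assumption, we prove the robust rate $K^{-n/(n^2-n+1)+o(1)}$ with the same kind of margin, and this is optimal for $n=2$. In their stochastic counterpart, no distribution-free rate can have an exponent larger than $4/(3n+1)$.
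\end{abstract}

\section{Introduction}

Finite adaptability replaces an unrestricted recourse policy by a menu of $K$ decisions, one of which is implemented after the uncertainty is observed \citep{bc}. Its main appeal is that the decisions may be discrete. The basic design question is how large the menu must be.

Rezaei, Wei, and Han \citep{rwh} give an answer that is valid for every risk measure. For convex, strictly feasible problems whose data are $\alpha$-H\"older in $n$ uncertain parameters, $K$ polyhedral regions lose $O(K^{-\alpha/n})$. Their proof cuts the uncertainty set into small cubes. Their solution methods, however, also use oblique regions, and two of their three testbeds have binary decisions. Their linear model also has a feature that cubes cannot exploit: a decision is affected by the uncertainty only through its uncertain rows, and it behaves identically along all remaining directions. Can this feature improve the exponent when nothing is assumed about the decision set?

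The difficulty is present with a single row. A decision that suits one scenario then suits a whole hyperplane through that scenario. Without convexity, these hyperplanes can turn arbitrarily between neighboring scenarios, and decisions cannot be averaged. One must show that a hyperplane cannot keep missing the scenarios that are still unserved. This calls for a \emph{lower} bound on incidences, a type of estimate developed for Heilbronn's triangle problem \citep{cpz}. The connection leads to three results.

First, we find the optimal exponent for rank-one problems in every dimension $n\ge2$. It is $2\alpha/(n+1)$, which is nearly twice the grid exponent when $n$ is large (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants do not depend on the decision set or on the risk measure. Hard constraints are met exactly, and the comparison is with a slightly tightened benchmark.

Second, we prove the geometric theorem behind this rate (Theorem~\ref{thm:inc}). It determines the exponent of the point--hyperplane minimal distance problem in all dimensions. To our knowledge, this exponent was known only in the plane. The theorem also needs separation in only one direction of an ordering, which is essential for optimization.

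Third, we treat an uncertain affine objective together with one uncertain affine constraint, as in capital budgeting. In robust optimization (RO), we improve the grid exponent for every $n\ge2$ and obtain the optimal one for $n=2$ (Theorem~\ref{thm:two}). In stochastic programming (SP), we show that the rank-one rate fails for this class (Theorem~\ref{thm:sp}). We do not determine the exact exponent for this class in RO with $n\ge3$, or in SP.

\subsection{Literature Review}

Convergence of finite adaptability was studied by Bertsimas and Caramanis \citep{bc}, and their condition was corrected by Kedad-Sidhoum, Medvedev, and Meunier \citep{kmm}. The explicit rate of \citep{rwh} is the closest earlier result in optimization. For integer recourse in RO over a convex set, $n+1$ decisions are exact under linear objective uncertainty, whereas all decisions may be needed under constraint uncertainty \citep{hkw}. Kurtz \citep{kurtz} bounds the menu size in terms of the number of regions on which the feasible decisions do not change. That number can grow with the decision set. Algorithms and complexity results appear in \citep{sgw,pkgh}. For costs that are Lipschitz and concave in the uncertainty, with no uncertain constraints, the rate $K^{-2/n}$ follows from classical polytope approximation \citep{dudley}.

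The closest geometric work is by Cohen, Pohoata, and Zakharov \citep{cpz}. They consider incident point--line pairs in the unit square such that each point is $\epsilon$-far from every other line, and they bound the number of pairs by $\epsilon^{-3/2-o(1)}$. Logunov and Zakharov \citep{lz} constructed examples with exponent above one, and Pohoata \citep{pohoata} reached $3/2$ using number fields. Points and lines in three dimensions are treated in \citep{mwz}.

Our upper bound takes several ideas from \citep{cpz}: anisotropic cells in the space of pairs, their uniformization, and an initial incidence count at scales where the set of directions is stable. The comparison of two scales is the high--low method \citep{roth,gsw}. The new ingredients are the treatment of the ordering and a random walk on scales, which replaces the analysis of branching functions in \citep{cpz} and works in every dimension. Our lower bound uses Behrend's spheres \citep{behrend}, which serve a similar purpose for matching vector families \citep{dgy}. It produces a Cartesian product, which is what yields hard instances on a box.

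Section~\ref{sec:rank} states the sharp rate, and Section~\ref{sec:inc} presents the incidence theorem and the policy. Sections~\ref{sec:two} and~\ref{sec:sp} give the extensions, and Section~\ref{sec:end} concludes. Proofs are in Appendix~\ref{app}. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and throughout
\[
n\ge2,\qquad k:=n-1,\qquad \kappa:=(n+1)/2 .
\]

\section{Convergence under Rank-One Uncertainty}\label{sec:rank}

Let $\Xi\subseteq[0,1]^n$ be the uncertainty set and let $\mathcal Y$ be an arbitrary decision set. The cost $g$ and the constraint functions $h_j$, $j\in J$, map $\mathcal Y\times\R^n$ to $\R$. The set $J$ may be empty. We assume that $g$ is bounded on $\mathcal Y\times\Xi$ and that feasible problems attain their minima. For a margin $\tau\ge0$ and a finite menu $S\subseteq\mathcal Y$, define
\begin{align*}
\phi_\tau(\bm\xi)&:=\min\{g(\bm y,\bm\xi):\bm y\in\mathcal Y,\ h_j(\bm y,\bm\xi)\le-\tau\ \ \forall j\in J\},\\
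\phi^S(\bm\xi)&:=\min\{g(\bm y,\bm\xi):\bm y\in S,\ h_j(\bm y,\bm\xi)\le0\ \ \forall j\in J\},
\end{align*}
with value $+\infty$ in case of infeasibility. The fully adjustable value function is $\phi:=\phi_0$. As in \citep{rwh}, costs are aggregated by a monotone, translation-equivariant risk measure $\mathcal R$, such as a supremum, an expectation, or a worst-case expectation. The $K$-adaptability problem minimizes $\mathcal R(\phi^S)$ subject to $|S|\le K$.

\begin{definition}[Rank-One Problem]
Let $\alpha\in(0,1]$ and $\Gamma>0$. A problem has \emph{rank one}, with parameters $(\alpha,\Gamma)$, if every $\bm y\in\mathcal Y$ has a unit vector $\bm\nu(\bm y)$ such that
\[
|f(\bm y,\bm\xi)-f(\bm y,\bm\xi')|\le\Gamma\,|\iprod{\bm\nu(\bm y),\bm\xi-\bm\xi'}|^\alpha
\qquad\forall\bm\xi,\bm\xi'\in\Xi,\ f\in\{g\}\cup\{h_j:j\in J\}.
\]
\end{definition}

The map $\bm y\mapsto\bm\nu(\bm y)$ is unrestricted, so the problem as a whole may depend on all $n$ parameters. The class includes a deterministic cost with one uncertain linear constraint, either one-sided or two-sided. It also includes any H\"older penalty on an uncertain linear quantity, such as the shortage and surplus costs of a random supply. Capital budgeting has rank one when profits are deterministic or are a fixed multiple of costs.

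\begin{theorem}\label{thm:upper}
For every $\alpha\in(0,1]$ and $\eta>0$ there is $C=C(n,\alpha,\eta)$ with the following property. For every rank-one problem with parameters $(\alpha,\Gamma)$ and every $K\ge1$, some menu $S$ with $|S|\le K$ satisfies
\[
\phi^S\le\phi_\tau+2\tau\quad\text{on }\Xi,\qquad\text{where }\tau:=C\,\Gamma K^{-2\alpha/(n+1)+\eta}.
\]
Hence $\mathcal R(\phi^S)\le\mathcal R(\phi_\tau)+2\tau$ for all risk measures simultaneously.
\end{theorem}

\begin{remark}
Applied to the constraints $h_j-\tau$, the theorem gives a menu that costs at most $\phi+2\tau$ and violates the constraints by at most $\tau$. Some margin or tolerance is necessary, since no finite menu satisfies $y=\xi_1$ on a box.
\end{remark}

The margin disappears from the statement whenever tightening is inexpensive.

\begin{corollary}\label{cor}
Consider a rank-one problem in which either (a) $J=\emptyset$, or (b) $\mathcal Y$ is convex, $g$ and the $h_j$ are convex in $\bm y$, and $\phi_\delta$ is finite on $\Xi$ for some $\delta>0$. Then, for every $\eta>0$,
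\[
\inf_{|S|\le K}\mathcal R(\phi^S)-\mathcal R(\phi)=O\big(K^{-2\alpha/(n+1)+\eta}\big).
\]
The same rate holds for a two-stage problem with an optimal first-stage decision whose recourse problem satisfies these assumptions.
\end{corollary}

No larger exponent holds uniformly over rank-one problems.

\begin{theorem}\label{thm:lower}
Let $\Xi=[0,1]^n$ and $\eta>0$. There is $c=c(n,\eta)>0$ such that every $K\ge1$ admits a number $\tau\ge cK^{-2/(n+1)-\eta}$, a finite set $P\subseteq\Xi$, and the following problems.
\begin{enumerate}[label=(\roman*)]
\item A rank-one problem with parameters $(1,1)$, finite $\mathcal Y$, an affine objective, and one affine constraint, in which $\mathcal R(\phi^S)\ge\mathcal R(\phi_\tau)+3\tau$ whenever $|S|\le K$.
\item For each $\alpha\in(0,1]$, a rank-one problem with parameters $(\alpha,1)$ and $J=\emptyset$, in which $\mathcal R(\phi^S)\ge\mathcal R(\phi)+\tau^\alpha/2$ whenever $|S|\le K$.
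\end{enumerate}
Here $\mathcal R$ is either the supremum over $\Xi$ or the expectation under the uniform distribution on $P$.
\end{theorem}

Since $\phi\le\phi_\tau$, part (i) also bounds the ordinary adaptability gap from below. Its instance is a binary capital budgeting problem in which profits equal costs.

\section{Slab Policies and Point--Hyperplane Incidences}\label{sec:inc}

A \emph{flag} is a pair $(\bm p,H)$, where $\bm p\in[0,1]^n$ and $H$ is a hyperplane through $\bm p$. Let $N_n(\epsilon)$ be the largest length of a sequence of flags $(\bm p_i,H_i)$ with
\begin{equation}\label{eq:sep}
\dist(\bm p_j,H_i)>\epsilon\qquad\text{for all }i<j .
\end{equation}
The points are $\epsilon$-separated, so $N_n(\epsilon)=O(\epsilon^{-n})$ as $\epsilon\to0$. This estimate corresponds to the grid rate. Also, $N_n(\epsilon)=1$ for $\epsilon\ge\sqrt n$.

\begin{theorem}\label{thm:inc}
For every $\eta>0$ there are $c,C>0$, depending only on $n$ and $\eta$, such that
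\[
c\,\epsilon^{-\kappa+\eta}\le N_n(\epsilon)\le C\epsilon^{-\kappa-\eta}\qquad(0<\epsilon\le\sqrt n).
\]
The lower bound holds even if \eqref{eq:sep} is required for all $i\ne j$.
\end{theorem}

A greedy procedure turns this bound into a policy. Its input is a set $A\subseteq[0,1]^n$, a hyperplane $H_{\bm p}$ through each $\bm p\in A$, a bounded priority function $\psi:A\to\R$, and tolerances $\epsilon,\gamma>0$. It repeats two steps until no scenario remains.
\begin{itemize}
\item \emph{Selection:} choose a remaining scenario $\bm p_i$ whose value of $\psi$ is within $\gamma$ of the infimum over the remaining scenarios.
\item \emph{Removal:} assign to $\bm p_i$, and remove, all remaining scenarios within distance $\epsilon$ of $H_{\bm p_i}$.
\end{itemize}

\begin{proposition}\label{prop:greedy}
The procedure stops after at most $N_n(\epsilon)$ selections. Every $\bm\xi\in A$ is assigned to a point $\bm p_i$ with $\dist(\bm\xi,H_{\bm p_i})\le\epsilon$ and $\psi(\bm p_i)\le\psi(\bm\xi)+\gamma$.
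\end{proposition}

The policy behind Theorem~\ref{thm:upper} is therefore a list of at most $K$ slabs, and a scenario receives the decision of the first slab that contains it. Unlike the regions in \citep{rwh}, the slabs may overlap in their interiors. Oblique regions are necessary. For $g(y,\bm\xi)=|\iprod{\bm1,\bm\xi}-y|$ with $\mathcal Y=[0,n]$, an axis-parallel box on which one decision costs at most $\tau$ has volume at most $(2\tau)^n$. Axis-parallel trees on $[0,1]^n$ thus cannot beat $K^{-1/n}$.

\section{Robust Problems with an Uncertain Objective and Constraint}\label{sec:two}

In the general capital budgeting model, profits and costs respond differently to the risk factors. The scenarios that a decision serves at a given cost then form a wedge. Wide wedges can be handled by an elementary argument. For thin wedges, the ordering in Theorem~\ref{thm:inc} absorbs the second row.

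\begin{theorem}\label{thm:two}
Let $\mathcal Y$ be arbitrary and let there be one constraint $h$. Suppose that $g(\bm y,\cdot)$ and $h(\bm y,\cdot)$ are affine, with gradients of norm at most $\Gamma$, for every $\bm y$. For every $\eta>0$ and $K\ge1$, some menu $S$ with $|S|\le K$ satisfies
\[
\sup_\Xi\phi^S\le\sup_\Xi\phi_\tau+\tau,\qquad\text{where }\tau:=C(n,\eta)\,\Gamma K^{-n/(n^2-n+1)+\eta}.
\]
\end{theorem}

Accuracy $\epsilon$ thus takes at most $\epsilon^{-(n-1+1/n)-o(1)}$ decisions, compared with $\epsilon^{-n}$ for a grid. For $n=2$, the rate $K^{-2/3+o(1)}$ matches Theorem~\ref{thm:lower}(i).

\section{Extension to SP}\label{sec:sp}

The greedy procedure searches over all remaining scenarios, and we make no claim about its running time. For an expectation without hard constraints, no search is needed. It suffices to sample $K$ scenarios and solve the $K$ deterministic problems in parallel.

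\begin{proposition}\label{prop:sample}
Consider a rank-one problem with $J=\emptyset$, measurable data, and a measurable choice of optimal decisions. Let $\mathbb P$ be any distribution on $\Xi$, and let $S$ consist of the optimal decisions for $K$ independent samples from $\mathbb P$. For every $\eta>0$,
\[
\mathbb E_S\,\mathbb E_{\mathbb P}[\phi^S-\phi]\le C(n,\alpha,\eta)\,\Gamma K^{-2\alpha/(n+1)+\eta}.
\]
\end{proposition}

By Theorem~\ref{thm:lower}(ii), no method has a better distribution-free exponent. A second independent row makes the stochastic problem strictly harder, because $4/(3n+1)<2/(n+1)$ for all $n\ge2$.

\begin{theorem}\label{thm:sp}
For every $\eta>0$ and $K\ge1$ there are a problem as in Theorem~\ref{thm:two} with finite $\mathcal Y$ and $\Gamma=1$, a finitely supported distribution $\mathbb P$, and $\tau\ge c(n,\eta)K^{-4/(3n+1)-\eta}$, such that $\mathbb E_{\mathbb P}[\phi^S]\ge\mathbb E_{\mathbb P}[\phi_\tau]+3\tau$ whenever $|S|\le K$.
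\end{theorem}

\section{Conclusion}\label{sec:end}

For rank-one problems, the dimension that governs finite adaptability is $(n+1)/2$, whatever the decision set and the risk measure. The guarantee compares with a tightened benchmark, loses an arbitrarily small amount in the exponent, and has constants that we have not tried to make practical. For an affine objective and one affine constraint, the corresponding dimension lies in $[(n+1)/2,\ n-1+1/n]$ in RO and is at least $(3n+1)/4$ in SP. Closing these gaps, and attaining the rates with disjoint convex regions, remain open.

\appendix
\section{Mathematical Proofs}\label{app}

Points of $\R^n$ are written $(\bm x,z)\in\R^k\times\R$. We write $X\lesssim Y$ if $X\le CY$ for a constant that depends only on $n$ and on parameters fixed in the proof, and we set $e(u):=\exp(2\pi\mathrm iu)$. The proofs of Theorem~\ref{thm:inc} and Proposition~\ref{prop:greedy} use no other result of the main text.

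\pf{Proof of Theorem~\ref{thm:upper}}
Put $\epsilon:=(\tau/\Gamma)^{1/\alpha}$. Theorem~\ref{thm:inc}, applied with a sufficiently small exponent loss, gives $N_n(\epsilon)\le K$ when $C$ is large. Let $A$ be the subset of $\Xi$ on which $\phi_\tau$ is finite. For $\bm p\in A$, let $\bm y_{\bm p}$ attain $\phi_\tau(\bm p)$, and let $H_{\bm p}$ be the hyperplane through $\bm p$ with normal $\bm\nu(\bm y_{\bm p})$. Apply Proposition~\ref{prop:greedy} with $\psi=\phi_\tau$ and $\gamma=\tau$, and let $S$ consist of the decisions of the selected points. If $\bm\xi$ is assigned to $\bm p$, then
\[
h_j(\bm y_{\bm p},\bm\xi)\le-\tau+\Gamma\epsilon^\alpha=0,\qquad
g(\bm y_{\bm p},\bm\xi)\le\phi_\tau(\bm p)+\tau\le\phi_\tau(\bm\xi)+2\tau .
\]
Outside $A$ the claim is trivial.\pfend

\pf{Proof of Corollary~\ref{cor}}
In case (a), $\phi_\tau=\phi$. In case (b), let $\tau\le\delta$, and mix minimizers for $\phi(\bm\xi)$ and $\phi_\delta(\bm\xi)$ with weights $1-\tau/\delta$ and $\tau/\delta$. This gives $\phi_\tau\le\phi+2\tau\sup|g|/\delta$. Now apply Theorem~\ref{thm:upper}. For two stages, apply the result at an optimal first-stage decision.\pfend

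\medskip
All lower bounds come from the next lemma. One digit of the product of two real numbers is an inner product of their digit vectors, and on a sphere this inner product detects equality.

\begin{lemma}\label{lem:digits}
Let $d\ge3$ and $M\ge2$ be integers, and put $B:=4kdM^2$. There are a Cartesian product $P$ of $n$ finite subsets of $[0,1]$, with $|P|\ge(M^{d-2}/d)^kB^d$, and slopes $\bm s_{\bm p}\in[0,1]^k$ for $\bm p=(\bm x_{\bm p},z_{\bm p})\in P$, such that
\[
D_{\bm p}(\bm x,z):=z-z_{\bm p}-\iprod{\bm s_{\bm p},\bm x-\bm x_{\bm p}}
\]
satisfies $|D_{\bm p}(\bm p')|\ge B^{-d-1}/2$ for all distinct $\bm p,\bm p'\in P$.
\end{lemma}

\pf{Proof}
The squared norm takes at most $dM^2$ values on $\{0,\dots,M-1\}^d$. Hence it is constant on a subset $V$ with $|V|\ge M^{d-2}/d$. For $\bm a\in V$, write its entries as base-$B$ digits in the two opposite orders:
\[
x(\bm a):=\sum_{l=1}^da_lB^{-l},\qquad s(\bm a):=\sum_{l=1}^da_lB^{l-1-d}.
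\]
Both numbers lie in $[0,1)$, and $x(\cdot)$ is injective. Let $P:=x(V)^k\times(B^{-d}\Z\cap[0,1))$. To the point $\bm p=(x(\bm a^1),\dots,x(\bm a^k),z)$ we give the slope $\bm s_{\bm p}=(s(\bm a^1),\dots,s(\bm a^k))$. For $\bm a,\bm b\in V$,
\[
B^ds(\bm a)\big(x(\bm a)-x(\bm b)\big)\equiv\frac{\iprod{\bm a,\bm a-\bm b}}B+\sum_{l<l'}a_l(a_{l'}-b_{l'})B^{l-1-l'}\pmod1 .
\]
The last sum has absolute value at most $2dM^2/B^2$. Moreover, $\iprod{\bm a,\bm a-\bm b}=\|\bm a-\bm b\|^2/2$ is an integer in $[0,dM^2/2]$, and it is positive unless $\bm a=\bm b$.

Suppose that $\bm x_{\bm p}\ne\bm x_{\bm p'}$. Summing over the $k$ coordinates gives $B^dD_{\bm p}(\bm p')\equiv(I+E)/B\pmod 1$, where $1\le I\le B/8$ and $|E|\le1/2$. Thus $|D_{\bm p}(\bm p')|\ge B^{-d-1}/2$. If instead $\bm x_{\bm p}=\bm x_{\bm p'}$, then $|D_{\bm p}(\bm p')|=|z_{\bm p'}-z_{\bm p}|\ge B^{-d}$.\pfend

\medskip
For fixed $d$, the lower bound on $|P|$ is a constant multiple of $B^{d\kappa-k}$, and $(d\kappa-k)/(d+1)\to\kappa$ as $d\to\infty$.

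\pf{Proof of Theorem~\ref{thm:lower}}
Fix $d$ with $(d+1)/(d\kappa-k)\le1/\kappa+\eta$. Take the smallest $M$ for which the size bound in Lemma~\ref{lem:digits} is at least $7K$. Put $\delta:=B^{-d-1}/(2n+2)$ and $\tau:=\delta/(20n)$. Since $B^{d\kappa-k}\lesssim K$, we have $\tau\gtrsim K^{-1/\kappa-\eta}$.

For each $\bm\xi\in[0,1]^n$ we define an affine function $\ell_{\bm\xi}$ that vanishes at $\bm\xi$. If $\|\bm\xi-\bm p\|_\infty<\delta$ for some $\bm p\in P$, let $\ell_{\bm\xi}:=(D_{\bm p}-D_{\bm p}(\bm\xi))/(4n)$. Since $|D_{\bm p}(\bm\xi)|\le n\delta$, we have $|\ell_{\bm\xi}|\ge5\tau$ on $P\setminus\{\bm p\}$. Otherwise, because $P$ is a product, some coordinate $l$ satisfies $|p_l-\xi_l|\ge\delta$ for all $\bm p\in P$. In that case let $\ell_{\bm\xi}(\bm\xi'):=(\xi'_l-\xi_l)/(4n)$. In both cases $\ell_{\bm\xi}$ is $1$-Lipschitz, satisfies $|\ell_{\bm\xi}|\le1/4$ on the box, and has absolute value below $5\tau$ at no more than one point of $P$.

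(i) By compactness, finitely many of the sets $\{|\ell_{\bm\xi}|<\tau\}$ cover the box. Let $\mathcal Y$ consist of the corresponding functions and the constant function $1/4$. Set $g(\ell,\bm\xi):=\ell(\bm\xi)$ and $h(\ell,\bm\xi):=-\ell(\bm\xi)-2\tau$. Then $\phi_\tau\le\tau$ on the box, and $\phi^S\ge-2\tau$ for every menu. If $|S|\le K$, then at least $6/7$ of the points of $P$ satisfy $|\ell|\ge5\tau$ for all $\ell\in S$. At those points, feasibility forces $\phi^S\ge5\tau$. Hence $\mathcal R(\phi^S)\ge4\tau$ for both risk measures.

To view this as capital budgeting, give project $\ell$ the cost and profit $1-\ell(\bm\xi)$, and set the budget to $1+2\tau$. No two projects fit together.

(ii) Let $\mathcal Y$ consist of all the functions $\ell_{\bm\xi}$, and set $g(\ell,\bm\xi):=|\ell(\bm\xi)|^\alpha$. Then $\phi=0$, while $\phi^S\ge\tau^\alpha$ on at least $6/7$ of $P$.\pfend

\medskip
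The upper bound in Theorem~\ref{thm:inc} uses two lemmas. The first is a Fourier estimate in the spirit of the double large sieve \citep{bi}. It plays the role of the high--low inequality in \citep{cpz}, and it shows that the ordering costs only a logarithm.

\begin{lemma}\label{lem:fourier}
Let $\bm x_i,\bm s_i\in[0,1]^k$ and $z_i,c_i\in\R$ for $i=1,\dots,N$, and let $\Omega\ge1$. Suppose that every axis-parallel cube of side $1/\Omega$ contains $(\bm x_i,z_i)$ for at most $A$ indices, and contains $(\bm s_i,c_i)$ for at most $A'$ indices. Then
\[
\int_\Omega^{2\Omega}\Big|\sum_{i\le j}e\big(\omega(z_j-\iprod{\bm s_i,\bm x_j}-c_i)\big)\Big|\,d\omega\lesssim\Omega^\kappa N\log(2N)\sqrt{AA'}.
\]
\end{lemma}

\pf{Proof}
Repeated halving writes $\{(i,j):i\le j\}$ as a disjoint union of products $I\times I'$, with each index in $O(\log 2N)$ of the factors. Thus $\sum\sqrt{|I||I'|}\lesssim N\log(2N)$. It suffices to prove the bound $\Omega^\kappa\sqrt{|I||I'|AA'}$ for one product.

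Fix a smooth function $\vartheta\ge0$ on $\R^k$ with integral one and support in $\{\|\bm v\|_1\le1/6\}$. Then $\check\vartheta(\bm x):=\int\vartheta(\bm v)e(\iprod{\bm v,\bm x})\,d\bm v$ has modulus at least $1/2$ on $[0,1]^k$. Define
\[
f_1(\omega,\bm\zeta):=\sum_{j\in I'}\frac{e(\omega z_j-\iprod{\bm\zeta,\bm x_j})}{\check\vartheta(\bm x_j)},\qquad
f_2(\omega,\bm\zeta):=\sum_{i\in I}e(-\omega c_i)\,\vartheta(\omega\bm s_i-\bm\zeta).
\]
The exponential sum over $I\times I'$ equals $\int f_1f_2\,d\bm\zeta$. For $\omega\in[\Omega,2\Omega]$, the function $f_2$ vanishes unless $\|\bm\zeta\|_\infty\le3\Omega$. Majorize the indicator of $[-3\Omega,3\Omega]^n$ by a dilated smooth bump and expand the square. This gives
\[
\int_{[-3\Omega,3\Omega]^n}|f_1|^2\lesssim\Omega^n\sum_{j,j'\in I'}\big(1+\Omega\|(\bm x_j,z_j)-(\bm x_{j'},z_{j'})\|\big)^{-n-1}\lesssim\Omega^n|I'|A .
\]
Next let $\Theta(\bm v):=\int\vartheta(\bm v+\bm v')\vartheta(\bm v')\,d\bm v'$. Let $\beta\ge0$ be smooth, equal to one on $[1,2]$, and supported in $[1/2,3]$. Then
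\[
\int_\Omega^{2\Omega}\!\!\int|f_2|^2\,d\bm\zeta\,d\omega\le\Omega\sum_{i,i'\in I}\int\beta(u)\,\Theta\big(u\Omega(\bm s_i-\bm s_{i'})\big)\,e\big(-u\Omega(c_i-c_{i'})\big)\,du .
\]
An integral on the right vanishes unless $\Omega\|\bm s_i-\bm s_{i'}\|\le1$. In that case, two integrations by parts bound it by $O((1+\Omega|c_i-c_{i'}|)^{-2})$. The right side is therefore $O(\Omega|I|A')$. The Cauchy--Schwarz inequality completes the proof.\pfend

\medskip
The second lemma says that a random walk cannot be steered onto a thin set by the choice of its step lengths.

\begin{lemma}\label{lem:walk}
Let $L\ge2$. Assign an integer $r(a,b)\in[1,L-a-b]$ to every pair of integers $a,b\ge0$ with $a+b<L$. Starting at $(0,0)$, move from $(a,b)$ to $(a+r,b)$ or $(a,b+r)$ with equal probability, where $r=r(a,b)$, until $a+b=L$. If $\pi(a,b)$ is the probability of visiting $(a,b)$, then
\[
\sum_{a+b<L}\pi(a,b)^2\le\frac{4L}{\ln L}.
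\]
\end{lemma}

\pf{Proof}
Run two independent walks. At each step, move the one with the smaller value of $a+b$, breaking ties in favor of the first. If both walks visit a nonterminal point, then they are both at that point when the first one leaves it. The expected number of steps taken from a common position is thus $\sum\pi(a,b)^2$.

Let $Z\in[-2L,2L]$ be the difference between the two values of $a-b$. A step of length $r$ changes $Z$ by $\pm r$ with equal probability. Consider
\[
\Phi(Z):=|Z|\big(1+\ln(2L/|Z|)\big),\qquad\Phi(0):=0 .
\]
This function is even, increases on $[0,2L]$, and is at most $2L$. We claim that its expected increment is at least $-r$. By symmetry, assume $Z\ge0$. If $r=uZ$ with $0<u\le1$, the expected increment equals
\[
-\tfrac Z2\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big]\ge-Zu^2\ge-r .
\]
If $r>Z$, it is at least $\Phi(2Z)/2-\Phi(Z)=-Z\ln2\ge-r$. When $Z=0$, the increment is in fact at least $\Phi(1)\ge\ln L$. The step lengths of the two walks sum to $2L$. Summing the expected increments gives $2L\ge(\ln L)\sum\pi(a,b)^2-2L$.\pfend

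\pf{Proof of Theorem~\ref{thm:inc}}
It suffices to treat small $\epsilon$. For the lower bound, use Lemma~\ref{lem:digits} with $d$ large and with the largest $M$ for which $B^{-d-1}/2>\sqrt n\,\epsilon$.

For the upper bound, take $N$ flags that satisfy \eqref{eq:sep}. Losing a factor $n$, we may assume that the last coordinate of each normal is largest in absolute value. A flag is then a triple $(\bm x_i,z_i,\bm s_i)$ with slope $\bm s_i\in[-1,1]^k$, and
\[
D_{ij}:=z_j-z_i-\iprod{\bm s_i,\bm x_j-\bm x_i}\qquad\text{satisfies}\qquad|D_{ij}|>\epsilon\quad(i<j).
\]
Fix an even integer $t\ge6$ and an integer $L>t$. Both will be chosen in terms of $n$ and $\eta$ alone. Let $\rho$ be the largest power of $1/2$ with $n\rho^L\le\epsilon$, so that $\rho^{-L}\lesssim1/\epsilon$ and $\log(2N)\lesssim\log(1/\rho)$. Write $X\lessapprox Y$ if $X\lesssim(\log(1/\rho))^CY$ for some $C=C(n,t,L)$. For small $\epsilon$, this implies $X\le Y/\rho$.

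\smallskip\emph{Step 1: Cells of uniform size.}
For integers $a,b\ge0$ with $a+b\le L$, define a partition $\mathcal P_{a,b}$ of the flags. A cell is specified by three half-open dyadic boxes:
\begin{itemize}[nosep]
\item the cube of side $\rho^a$ that contains $\bm x$, with lower corner $\bm x_0$;
\item the cube of side $\rho^b$ that contains $\bm s$, with lower corner $\bm s_0$;
\item the interval of length $\rho^{a+b}$ that contains $z-\iprod{\bm s_0,\bm x}$, with left endpoint $z_0$.
\end{itemize}
Note that $\mathcal P_{a+1,b}$ refines $\mathcal P_{a,b}$. Let $\mathcal Q_{a,b}$ refine $\mathcal P_{a,b}$ by also recording the dyadic cube of side $\rho^{b+t}$ that contains $\bm s$.

We pass to a subsequence of $\gtrapprox N$ flags on which each of these partitions has nonempty cells of equal size, up to the factors in $\lessapprox$. To do so, let $q$ be the number of partitions. By pigeonholing, there are $N_1\gtrapprox N$ flags and a number $\mu_{\mathcal P}$ for each partition $\mathcal P$ such that the original $\mathcal P$-cells of these flags all have size in $[\mu_{\mathcal P},2\mu_{\mathcal P})$. Keep only these flags. They meet at most $N/\mu_{\mathcal P}$ cells of $\mathcal P$. Now repeatedly delete any cell of any $\mathcal P$ that has fewer than $\mu_{\mathcal P}N_1/(2qN)$ remaining flags. At most $N_1/2$ flags are deleted, and the survivors have the required property.

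From now on we use only the survivors. Let $m_{a,b}$ and $m'_{a,b}$ be the largest cell sizes in $\mathcal P_{a,b}$ and $\mathcal Q_{a,b}$, and put
\[
F(a,b):=\frac{\log m_{a,b}}{\log(1/\rho)} .
\]
Since $\mathcal P_{0,0}$ has $O(1)$ cells, $N\lessapprox\rho^{-F(0,0)}$. Our goal is to bound $F(0,0)$.

Let $\sigma_{a,b}$ be the largest number of $\mathcal Q_{a,b}$-cells in one $\mathcal P_{a,b}$-cell. Then $1\le\sigma_{a,b}\le\rho^{-kt}$ and $\sigma_{a,b}\lessapprox m_{a,b}/m'_{a,b}$. Also, $\sigma_{a,b}$ is nonincreasing in $a$. Call a pair with $a+b\le L-t$ \emph{stable} if $\sigma_{a+t,b}\ge\rho\,\sigma_{a,b}$, and \emph{unstable} otherwise. For each $b$ and each residue of $a$ modulo $t$, at most $kt$ pairs are unstable. The set $U$ of unstable pairs therefore satisfies
\begin{equation}\label{eq:U}
|U|\le kt^2L .
\end{equation}

\smallskip\emph{Step 2: Rescaling a cell.}
Let $R$ be a largest cell of $\mathcal P_{a,b}$. Put $\bar r:=L-a-b$ and $\delta:=\rho^{\bar r}$. For flags in $R$, define
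\[
\tilde{\bm x}:=\frac{\bm x-\bm x_0}{\rho^a},\qquad
\tilde{\bm s}:=\frac{\bm s-\bm s_0}{\rho^b},\qquad
\tilde z:=\frac{z-\iprod{\bm s_0,\bm x}-z_0}{\rho^{a+b}},\qquad
c:=\tilde z-\iprod{\tilde{\bm s},\tilde{\bm x}} .
\]
The first three have entries in $[0,1)$, and $c\in[-k,1]$. For $i,j\in R$,
\[
\tilde D_{ij}:=\tilde z_j-\iprod{\tilde{\bm s}_i,\tilde{\bm x}_j}-c_i=D_{ij}/\rho^{a+b}.
\]
Thus $n\delta<|\tilde D_{ij}|\le n$ for $i<j$. In particular,
\begin{equation}\label{eq:end}
F(a,b)=0\qquad\text{when }a+b=L .
\end{equation}

For $1\le r\le\bar r$ and every cube $W\subset\R^n$ of side $\rho^r$, we have
\begin{equation}\label{eq:cube}
\#\{i\in R:(\tilde{\bm x}_i,\tilde z_i)\in W\}\lesssim m_{a+r,b},\qquad
\#\{i\in R:(\tilde{\bm s}_i,c_i)\in W\}\lesssim m_{a,b+r}.
\end{equation}
Indeed, the first set meets $O(1)$ cells of $\mathcal P_{a+r,b}$. The slopes in the second set meet $O(1)$ dyadic cubes of side $\rho^{b+r}$. If $\bm s_1$ is the corner of one of them, then
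\[
z-\iprod{\bm s_1,\bm x}=\rho^{a+b}c+\iprod{\bm s-\bm s_1,\bm x-\bm x_0}+\iprod{\bm s_0-\bm s_1,\bm x_0}+z_0
\]
varies by $O(\rho^{a+b+r})$ on that set. So the second set meets $O(1)$ cells of $\mathcal P_{a,b+r}$.

Call an integer $r\in[1,\bar r]$ \emph{admissible} at $(a,b)$ if
\begin{equation}\label{eq:adm}
F(a,b)\le\tfrac12\big[F(a+r,b)+F(a,b+r)\big]+\kappa r+n+2 .
\end{equation}
A bounded set is covered by $O(\rho^{-n})$ cubes of side $\rho$. By \eqref{eq:cube}, $r=1$ is therefore admissible whenever $a+b<L$. The next two steps show that every stable pair has an admissible $r\ge t/2$.

\smallskip\emph{Step 3: A stable cell has many coarse incidences.}
Let $(a,b)$ be stable and put $w:=\rho^t$. Divide $R$ into \emph{point classes} according to the dyadic $w$-cube that contains $(\tilde{\bm x},\tilde z)$. These are cells of $\mathcal P_{a+t,b}$. Also divide $R$ into \emph{hyperplane classes} according to the dyadic $w$-cube that contains $(\tilde{\bm s},c)$. The numbers of nonempty classes of the two kinds satisfy
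\[
n_P\lessapprox|R|/m_{a+t,b},\qquad n_H\lesssim\sigma_{a,b}/w .
\]
For $l\in R$, let $I_l$ be the set of $i\le l$ in the hyperplane class of $l$. Let $I'_l$ be the set of $j\ge l$ in its point class. Since $|I_l|$ is the rank of $l$ within its class, at most $|R|/4$ flags have $|I_l|<|R|/(4n_H)$. Similarly, at most $|R|/4$ flags have $|I'_l|<|R|/(4n_P)$. Call the other flags \emph{central}. There are at least $|R|/2$ of them.

The intersection of a point class with a hyperplane class lies in one cell of $\mathcal Q_{a+t,b}$. Hence central flags occur in at least
\[
|R|/(2m'_{a+t,b})\gtrapprox n_P\,\sigma_{a+t,b}
\]
such intersections. Choose one central flag $l$ from each. The products $I_l\times I'_l$ are pairwise disjoint. Every $(i,j)\in I_l\times I'_l$ has $i\le j$, and $|\tilde D_{ij}|\le2nw$ because $\tilde D_{ll}=0$. By stability,
\begin{equation}\label{eq:coarse}
\#\{(i,j)\in R^2:i\le j,\ |\tilde D_{ij}|\le2nw\}\gtrapprox n_P\,\sigma_{a+t,b}\,\frac{|R|^2}{n_Hn_P}\gtrsim\rho\,w|R|^2 .
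\end{equation}

\smallskip\emph{Step 4: A stable pair admits a long step.}
If $F(a,b)\le\bar r+3$, then $r=\bar r\ge t$ is admissible by \eqref{eq:end}. Assume therefore that $|R|\ge\rho^{-3}/\delta$.

Fix a smooth even function $\chi\ge0$ with integral one that is supported in $[-1,1]$ and positive on $[-1/2,1/2]$. With sums over $i,j\in R$, define
\[
\Lambda(\omega):=\frac1{|R|^2}\sum_{i\le j}e(\omega\tilde D_{ij}),\qquad
\mathcal I(u):=\frac1{u|R|^2}\sum_{i\le j}\chi(\tilde D_{ij}/u)=\int\hat\chi(u\omega)\Lambda(\omega)\,d\omega .
\]
By \eqref{eq:coarse}, $\mathcal I(4nw)\gtrapprox\rho$. Only diagonal terms contribute at scale $\delta$, so $\mathcal I(\delta)=\chi(0)/(\delta|R|)\lesssim\rho^3$. Consequently,
\[
\rho\lessapprox\int\big|\hat\chi(4nw\omega)-\hat\chi(\delta\omega)\big|\,|\Lambda(\omega)|\,d\omega .
\]
We have $\hat\chi(v)=1+O(v^2)$, $|\Lambda|\le1$, and $\delta\le w$. The range $|\omega|\le w^{-1/2}$ thus contributes $O(w^{1/2})=O(\rho^3)$ and can be discarded.

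Split the remaining frequencies into ranges $\Omega\le|\omega|\le2\Omega$, where $\Omega\ge\rho^{-t/2}$ is a power of two. On such a range, the first factor of the integrand is $O(\min\{1,(\delta\Omega)^{-n-1}\})$. Let $r$ be the largest integer in $[t/2,\bar r]$ with $\rho^{-r}\le\Omega$. Lemma~\ref{lem:fourier}, the bounds \eqref{eq:cube}, and the identity $|\Lambda(-\omega)|=|\Lambda(\omega)|$ give
\[
\int_{\Omega\le|\omega|\le2\Omega}|\Lambda(\omega)|\,d\omega\lessapprox\Omega^\kappa\,\frac{\sqrt{m_{a+r,b}\,m_{a,b+r}}}{m_{a,b}} .
\]
The sum of $\Omega^\kappa\min\{1,(\delta\Omega)^{-n-1}\}$ over all $\Omega$ with the same $r$ is $O(\rho^{-\kappa(r+1)})$. There are at most $L$ values of $r$, so one of them satisfies
\[
m_{a,b}\lessapprox\rho^{-\kappa(r+1)-1}\sqrt{m_{a+r,b}\,m_{a,b+r}} .
\]
Taking logarithms gives \eqref{eq:adm}, since $\kappa+2\le n+2$.

\smallskip\emph{Step 5: The random walk.}
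Let $r(a,b)$ be an admissible integer of size at least $t/2$ at each stable pair, and let $r(a,b)=1$ elsewhere. Run the walk of Lemma~\ref{lem:walk}. Its step lengths sum to $L$. It takes at most $2L/t$ steps from stable pairs, and at most $t$ steps from pairs with $a+b>L-t$. By \eqref{eq:U}, Lemma~\ref{lem:walk}, and the Cauchy--Schwarz inequality, the expected number of steps from unstable pairs is at most $2tL\sqrt{k/\ln L}$.

Sum \eqref{eq:adm} along the walk, take expectations, and use \eqref{eq:end}. This yields
\[
\frac{F(0,0)}L\le\kappa+(n+2)\Big(\frac2t+\frac tL+2t\sqrt{\frac k{\ln L}}\Big).
\]
Choose first $t$ and then $L$ so that the right side is at most $\kappa+\eta/2$. Then $N\lessapprox\rho^{-(\kappa+\eta/2)L}$, and hence $N\lesssim\epsilon^{-\kappa-\eta}$.\pfend

\pf{Proof of Proposition~\ref{prop:greedy}}
A selected point has survived all earlier removals, so the selected flags satisfy \eqref{eq:sep}. A scenario $\bm\xi$ assigned to $\bm p_i$ was still present when $\bm p_i$ was selected. Therefore $\psi(\bm p_i)\le\psi(\bm\xi)+\gamma$.\pfend

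\pf{Proof of Theorem~\ref{thm:two}}
We may assume that $\phi_\tau$ is finite on $\Xi$. For $\bm p\in\Xi$, let $\bm y_{\bm p}$ attain $\phi_\tau(\bm p)$. Let $\bm\nu_1,\bm\nu_2$ be the normalized gradients of $h(\bm y_{\bm p},\cdot)$ and $g(\bm y_{\bm p},\cdot)$, with any unit vector in place of a zero gradient. Say that $\bm p$ \emph{serves} $\bm\xi$ if $\iprod{\bm\nu_l,\bm\xi-\bm p}\le C_0\epsilon$ for $l=1,2$, where $C_0=C_0(n)$ is large. When $\tau\ge C_0\Gamma\epsilon$, the decision $\bm y_{\bm p}$ is then feasible at $\bm\xi$ and costs at most $\sup\phi_\tau+\tau$ there.

It suffices to show that, for all $\eta>0$ and $\epsilon\in(0,1/2]$, some $O(\epsilon^{-(n-1+1/n)-\eta})$ points serve all of $\Xi$. Bounded values of $K$ are handled by enlarging $C$, because one decision suffices once $\tau\ge\Gamma\sqrt n$. Put $\theta:=\epsilon^{1/n}$. Call $\bm p$ \emph{wide} if $\|\bm\nu_1+\bm\nu_2\|\ge\theta$, and \emph{thin} otherwise.

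\emph{Wide points.} The cone $\{\bm v:\iprod{\bm\nu_1,\bm v}\le0,\ \iprod{\bm\nu_2,\bm v}\le0\}$ contains at least a fraction $\theta/(2\pi)$ of the unit sphere. Such cones have VC dimension $O(n)$. By the $\epsilon$-net theorem \citep{hw}, some set of $O(\theta^{-1}\log(2/\theta))$ unit vectors meets all of them. Assign each wide point to one such vector $\bm v$ in its cone. For each $\bm v$, cover the cube by $O(\epsilon^{-k})$ tubes of width $\epsilon$ parallel to $\bm v$. Among the points of one tube that are assigned to $\bm v$, a point that minimizes $\iprod{\bm v,\cdot}$ to within $\epsilon$ serves all the others. This uses $O(\epsilon^{-k}\theta^{-1}\log(2/\theta))$ points, which is within the required bound.

\emph{Thin points.} Split these points according to the largest coordinate of $\bm\nu_1$ in absolute value, and name that coordinate $z$. Let $H_{\bm p}$ be the hyperplane through $\bm p$ with normal $\bm\nu_1$. Suppose that $\bm\xi=(\bm x,z)$ is within $\epsilon$ of $H_{\bm p}$. Eliminating $z$ from $\iprod{\bm\nu_1+\bm\nu_2,\bm\xi-\bm p}$ gives
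\[
\iprod{\bm\nu_2,\bm\xi-\bm p}\le\iprod{\bm q_{\bm p},\bm x-\bm x_{\bm p}}+O(\epsilon),\qquad\text{where }\|\bm q_{\bm p}\|_\infty\le2\theta .
\]
Split again according to the position and sign of an entry of $\bm q_{\bm p}$ of largest absolute value. After permuting and reflecting coordinates, we can write $\bm x=(x_1,\bm x')$ and $\bm q_{\bm p}=\|\bm q_{\bm p}\|_\infty(1,\bm q'_{\bm p})$ with $\bm q'_{\bm p}\in[-1,1]^{n-2}$. Split a third time according to the point $\bm u\in\sqrt{\epsilon/\theta}\,\Z^{n-2}$ nearest to $\bm q'_{\bm p}-\bm x'_{\bm p}$. There are $O((\theta/\epsilon)^{(n-2)/2})$ classes in total.

In each class, apply Proposition~\ref{prop:greedy} with $\gamma=\epsilon$ and
\[
\psi(\bm\xi):=-x_1-\iprod{\bm u,\bm x'}-\tfrac12\|\bm x'\|^2 .
\]
Suppose that $\bm\xi$ is assigned to $\bm p$, and write $\bm x-\bm x_{\bm p}=(\Delta_1,\bm\Delta')$. Then
\[
\Delta_1+\iprod{\bm q'_{\bm p},\bm\Delta'}
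=\psi(\bm p)-\psi(\bm\xi)+\iprod{\bm q'_{\bm p}-\bm x'_{\bm p}-\bm u,\bm\Delta'}-\tfrac12\|\bm\Delta'\|^2
\le\epsilon+n\epsilon/\theta .
\]
Multiplying by $\|\bm q_{\bm p}\|_\infty\le2\theta$ shows that $\bm p$ serves $\bm\xi$. By Theorem~\ref{thm:inc}, the number of selected points is
\[
O\big((\theta/\epsilon)^{(n-2)/2}\epsilon^{-\kappa-\eta}\big)=O\big(\epsilon^{-(n-1+1/n)-\eta}\big),
\]
as required.\pfend

\pf{Proof of Proposition~\ref{prop:sample}}
Draw $K+1$ independent scenarios $\bm\xi_i$. Let $H_i$ be the hyperplane through $\bm\xi_i$ with normal $\bm\nu(\bm y_i)$, where $\bm y_i$ is the chosen optimal decision. Call $j$ \emph{isolated} if no $i\ne j$ satisfies both $\dist(\bm\xi_j,H_i)\le\epsilon$ and $\phi(\bm\xi_i)\le\phi(\bm\xi_j)$. When sorted by nondecreasing $\phi$, the isolated flags satisfy \eqref{eq:sep}. By exchangeability, index $K+1$ is isolated with probability at most $N_n(\epsilon)/(K+1)$. If it is not isolated, then $S=\{\bm y_1,\dots,\bm y_K\}$ satisfies $(\phi^S-\phi)(\bm\xi_{K+1})\le\Gamma\epsilon^\alpha$.

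Also, $\phi^S-\phi\le2\Gamma n^{\alpha/2}$ everywhere, because $\phi$ inherits the H\"older bound. For every $\eta'>0$, Theorem~\ref{thm:inc} therefore bounds the expected gap by a constant times
\[
\Gamma\int_0^\infty\min\big\{1,\ u^{-(\kappa+\eta')/\alpha}/K\big\}\,du\lesssim\Gamma K^{-\alpha/(\kappa+\eta')} .
\]
The integral converges because $\kappa>\alpha$. Choosing $\eta'$ small proves the claim.\pfend

\pf{Proof of Theorem~\ref{thm:sp}}
Let $\delta\in(0,1/2]$ and $\eta'>0$. Theorem~\ref{thm:inc} provides $\gtrsim\delta^{-\kappa+\eta'}$ flags with $\dist(\bm p_j,H_i)>\delta$ for all $i\ne j$. Shrink this configuration by the factor $\delta$, and translate a copy to each point of $2\delta\Z^n\cap[0,1/2]^n$. The result is a set $\Xi$ of $\gtrsim\delta^{-n-\kappa+\eta'}$ points, each with a hyperplane. Let $\mathbb P$ be uniform on $\Xi$, and let $\ell_{\bm p}$ be a signed distance to the hyperplane of $\bm p$. Distinct points $\bm p,\bm\xi$ satisfy $|\ell_{\bm p}(\bm\xi)|\ge\delta^2$ if they lie in the same copy, and $\|\bm\xi-\bm p\|\ge\delta$ otherwise.

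Put $\tau:=\delta^2/8$ and $\mathcal Y:=\Xi$, and define
\[
g(\bm p,\bm\xi):=\|\bm\xi-\bm p\|^2-\|\bm\xi\|^2-\ell_{\bm p}(\bm\xi),\qquad h(\bm p,\bm\xi):=\ell_{\bm p}(\bm\xi)-\tau .
\]
Both functions are affine in $\bm\xi$. Choosing $\bm p=\bm\xi$ shows that $\phi_\tau(\bm\xi)\le-\|\bm\xi\|^2$. Now let $\bm p\ne\bm\xi$ be feasible at $\bm\xi$. If the two points lie in the same copy, feasibility forces $\ell_{\bm p}(\bm\xi)\le-\delta^2$. Otherwise, $\|\bm\xi-\bm p\|^2-\ell_{\bm p}(\bm\xi)\ge\delta^2-\tau$. In both cases $g(\bm p,\bm\xi)\ge-\|\bm\xi\|^2+7\tau$.

If $|\Xi|\ge2K$, every menu of size at most $K$ therefore has $\mathbb E_{\mathbb P}[\phi^S]\ge\mathbb E_{\mathbb P}[\phi_\tau]+3\tau$. We can arrange $|\Xi|\ge2K$ with $\tau\gtrsim K^{-2/(n+\kappa-\eta')}$, and $2/(n+\kappa)=4/(3n+1)$. Finally, take $\eta'$ small and divide $g$, $h$, and $\tau$ by $2\sqrt n+1$ to obtain $\Gamma=1$.\pfend

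\end{document}
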